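# Minimax Inequalities for Gap Functions and Levitin-Polyak Well-Posedness of Generalized Vector Quasivariational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Levitin-Polyak well-posedness of a generalized vector quasivariational inequality problem survives an interchange of the infimum and the supremum in its gap function. For a lower semicontinuous, quasimonotone, compact-valued operator on a convex domain, with a convex-valued constraint map, the interchange divides the gap function by at most a factor $\kappa$. We find the best factor in terms of the cone of descent directions. In finite dimensions it is one plus the supremum of the Minkowski asymmetries of the bases of that cone. For these problems the two notions of well-posedness agree whenever $\kappa$ of the ordering cone is finite. In normed spaces this condition is also necessary if finitely many criteria may be adjoined. Under upper semicontinuity alone, the notions can differ for a bounded pseudomonotone operator with two criteria.

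## 1. Introduction

Vector variational inequalities go back to Giannessi [1]. For a set-valued operator they have two standard forms. A *strong* solution uses one element of the operator against all test points, while a *weak* solution may use a different element for each test point. Konnov and Yao [2] and Daniilidis and Hadjisavvas [3] proved existence theorems under generalized monotonicity, and Yang and Yao [4] introduced gap functions. Li and Mastroeni [6] related the two forms and their gap functions through Konnov's scalarization [5], which concerns operators given componentwise. Their work is the closest to ours.

Well-posedness in the sense of Levitin and Polyak [7] concerns approximate solutions. It was studied for set-valued vector variational inequalities in [8] and for vector quasivariational inequalities in [9]. Peng and Liu [10] combined these settings. They treated the strong form, using the gap function

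$$f(x)=\inf_{z\in T(x)}\ \sup_{x'\in S(x)}\ \inf_{\lambda\in C^{*0}}\lambda(\langle z,x-x'\rangle).$$

Interchanging the first two operations gives the gap function $\varphi\le f$ of the weak form. For one criterion and compact convex values, the minimax theorem gives $f=\varphi$. For several criteria it does not apply, because the innermost infimum is concave in $z$. Even when the solution sets agree, $\varphi(x_n)\to0$ need not imply $f(x_n)\to0$. We therefore ask how large $f$ can be in terms of $\varphi$, and whether well-posedness depends on the order of the operations. We know of no earlier estimate of this kind for general cones and operators without product structure.

In Section 2, we attach a number $\kappa$ to every convex cone. It equals $m$ for $\mathbb R^m_+$ and for the positive semidefinite $m\times m$ matrices, and $2$ for Lorentz cones. For the norm cone of $\ell_p$, $2\le p<\infty$, it has order $p/\ln p$. In Section 3, we prove that

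$$\varphi\le f\le\kappa(C)\,\varphi$$

when $T$ is lower semicontinuous, quasimonotone and compact-valued on a convex set and $S$ is convex-valued. We also prove a square-root estimate that holds for every cone. We then show in what sense these estimates are sharp and derive criteria and a characterization for the equivalence of the two notions of well-posedness.

## 2. Preliminaries

We use the setting of [10], with a convex domain. Thus $X$ is a normed space and $X_1\subseteq X$ is nonempty, closed and convex. The space $Y$ is Hausdorff and locally convex, $C\ne Y$ is a closed convex cone in it, and $e\in\operatorname{int}C$. The set $C^{*0}=\{\lambda\in C^*:\lambda(e)=1\}$ is convex and weak\* compact. Put

$$\xi(y)=\max_{\lambda\in C^{*0}}\lambda(y),\qquad \eta(y)=\min_{\lambda\in C^{*0}}\lambda(y)=\max\{t:y-te\in C\}.\tag{2.1}$$

Both functions are continuous, positively homogeneous and monotone, and $\eta(y)>0$ exactly when $y\in\operatorname{int}C$.

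We give $L(X,Y)$ the topology of pointwise convergence. Compactness and semicontinuity for any finer topology imply the same properties for this one. The maps $T:X_1\to2^{L(X,Y)}$ and $S:X_1\to2^{X_1}$ have nonempty values, and **$T$ is always compact-valued**. We call $T$ lower semicontinuous (l.s.c.) at $x$ if every open set that meets $T(x)$ meets $T(y)$ for all $y\in X_1$ near $x$. We call it upper semicontinuous (u.s.c.) at $x$ if every open set that contains $T(x)$ contains $T(y)$ for all such $y$.

Let $g$ map $X_1$ continuously into a metric space, and let $K$ be a closed subset of that space. Set

$$X_0=\{x\in X_1:g(x)\in K\},\qquad X_1'=\{x\in X_1:x\in S(x)\},$$

and assume $X_0\neq\emptyset$. The problem of [10] is to find $\bar x\in X_0\cap X_1'$ such that

$$\exists z\in T(\bar x)\ \ \forall x'\in S(\bar x):\quad\langle z,x'-\bar x\rangle\notin-\operatorname{int}C.\tag{GVQVI}$$

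Its weak form is to find $\bar x\in X_0\cap X_1'$ such that

$$\forall x'\in S(\bar x)\ \ \exists z\in T(\bar x):\quad\langle z,x'-\bar x\rangle\notin-\operatorname{int}C.\tag{WGVQVI}$$

We often write $zd$ for $\langle z,d\rangle$. For $x\in X_1'$, put $Q_x=x-S(x)$ and

$$f(x)=\inf_{z\in T(x)}\sup_{d\in Q_x}\eta(zd),\qquad
\varphi(x)=\sup_{d\in Q_x}\inf_{z\in T(x)}\eta(zd),\qquad
\psi(x)=\inf_{z\in T(x)}\sup_{d\in Q_x}\xi(zd).\tag{2.2}$$

Then $0\le\varphi\le f\le\psi\le+\infty$. For $\epsilon\ge0$, the relation $\langle z,x'-x\rangle+\epsilon e\notin-\operatorname{int}C$ means that $\eta(\langle z,x-x'\rangle)\le\epsilon$. Since $T(x)$ is compact, it holds with the quantifiers of (GVQVI) exactly when $f(x)\le\epsilon$, and with those of (WGVQVI) exactly when $\varphi(x)\le\epsilon$. The definitions of [10] can thus be stated as follows.

**Definition 2.1.** A sequence $\{x_n\}\subseteq X_1'$ with $f(x_n)\to0$ is a *type I* Levitin-Polyak (LP) approximating sequence for (GVQVI) if $d_{X_0}(x_n)\to0$. It is a *generalized type I* sequence if $d_K(g(x_n))\to0$. The problem is *LP well-posed* of a given type if it has a solution and every approximating sequence of that type has a subsequence converging to a solution. For (WGVQVI), use $\varphi$ and the solutions of (WGVQVI).

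**Remark 2.2.** The two type II notions of [10] also require, for each $z\in T(x_n)$, a point $w\in S(x_n)$ with $\langle z,w-x_n\rangle-\epsilon_ne\in-C$, where $0\le\epsilon_n\to0$. The point $w=x_n$ always qualifies. Hence Definition 2.1 covers all four types.

**Definition 2.3** (see [2, 3]). The operator $T$ is *monotone*, *pseudomonotone* or *quasimonotone* if, respectively, the following holds for all $x,y\in X_1$, $z\in T(x)$ and $w\in T(y)$:

(i) $\langle w-z,y-x\rangle\in C$;

(ii) $\langle z,y-x\rangle\notin-\operatorname{int}C$ implies $\langle w,y-x\rangle\notin-\operatorname{int}C$;

(iii) $\langle z,y-x\rangle\notin-C$ implies $\langle w,y-x\rangle\notin-\operatorname{int}C$.

Each property implies the next. Continuity and convexity alone give no bound on $f$ in terms of $\varphi$.

**Example 2.4.** Let $X_1=X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$, and let $Q_x$ be the unit disc. Let $T(x)$ consist of the maps

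$$z_\theta d=(\theta d_1+(1-\theta)d_2,\ \theta d_2-(1-\theta)d_1),\qquad0\le\theta\le1.$$

Since $\eta(z_1d)\le d_1$ and $\eta(z_0d)\le-d_1$, we have $\varphi=0$. Each $z_\theta$ is a rotation multiplied by a factor of at least $1/\sqrt2$, so $f\ge1/2$.

Let $E=\operatorname{span}(X_1-X_1)$. The next lemma is an analogue of the classical fact that a scalar monotone operator is single-valued at interior points of lower semicontinuity (cf. [12]).

**Lemma 2.5.** *Let $T$ be quasimonotone on $X_1$ and l.s.c. at $x\in X_1'$, and let $f(x)>0$. Then the sets*

$$D(x)=\{d\in E:zd\in C\}\quad\text{and}\quad\{d\in E:zd\in\operatorname{int}C\}\tag{2.3}$$

*do not depend on $z\in T(x)$.*

*Proof.* Let $z,z'\in T(x)$ and $d\in E$. We first show that

$$zd\in\operatorname{int}C\ \Longrightarrow\ z'd\in C.\tag{2.4}$$

Suppose this fails. The set $X_1-X_1$ is convex and symmetric, so after scaling $d=p-q$ with $p,q\in X_1$. Put $y_t=x+t(p-x)$ and $y_t'=x+t(q-x)$. For small $t>0$, lower semicontinuity gives $w'\in T(y_t)$ with $w'd\notin C$ and $w\in T(y_t')$ with $wd\in\operatorname{int}C$. Since $y_t'-y_t=-td$, this contradicts quasimonotonicity.

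As $f(x)>0$, each $z\in T(x)$ admits $d_z\in E$ with $zd_z\in\operatorname{int}C$. If $zd\in C$, apply (2.4) to $d+td_z$ and let $t\downarrow0$. This gives $z'd\in C$. If $zd\in\operatorname{int}C$, then $z(d-td_{z'})\in C$ for small $t>0$. Hence $z'd\in tz'd_{z'}+C\subseteq\operatorname{int}C$. ∎

Up to sign, $D(x)$ is the closed cone of descent directions at $x$.

**Definition 2.6.** For a convex cone $D$ in a real vector space, let $D^+$ be the set of linear functionals that are nonnegative on $D$. Define

$$\kappa(D)=\sup\left\{\sum_{k=1}^N\frac{\mu_k(d_k)}{\mu(d_k)}:\ N\ge1,\ d_k\in D,\ \mu_k\in D^+,\ \mu=\sum_{j=1}^N\mu_j\right\},\tag{2.5}$$

where $0/0=0$.

Note that $C^+=C^*$, because $C$ has interior points. We write $\Delta_N$ for the set of probability vectors in $\mathbb R^N$.

**Lemma 2.7.** *Let $\kappa(D)<\infty$, and let $Q\subseteq D$ be a nonempty finite-dimensional compact convex set. Then there is $\bar d\in Q$ such that*

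$$\kappa(D)\,\mu(\bar d)\ge\max_Q\mu\qquad\text{for all }\mu\in D^+.$$

*Proof.* By compactness, it suffices to satisfy the inequality for finitely many $\mu_1,\dots,\mu_N$. Discard those that vanish on $Q$, and normalize the others so that $\max_Q\mu_j=\mu_j(d_j)=1$ with $d_j\in Q$. The minimax theorem for matrices gives

$$\gamma:=\max_{s\in\Delta_N}\min_j\mu_j\Big(\sum_ks_kd_k\Big)=\min_{t\in\Delta_N}\max_k\sum_jt_j\mu_j(d_k)>0.$$

Take an optimal $t$ and insert $t_k\mu_k$ and $d_k$ in (2.5). This gives $\kappa(D)\ge\sum_kt_k/\gamma=1/\gamma$. An optimal $s$ now yields the required point. ∎

A cone in $\mathbb R^n$ is *proper* if it is closed, convex and pointed and has interior points. The Minkowski asymmetry $\operatorname{as}(B)$ of a compact convex set $B$ is the least $s\ge0$ such that $c-B\subseteq s(B-c)$ for some $c\in B$. It satisfies $\operatorname{as}(B)\le\dim B$ [15].

For one fixed base, the link between sums such as (2.5) and asymmetry is due to Matsumoto and Kimura [13]. Part (iv) below is the analytic center argument of interior-point theory [14].

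**Proposition 2.8.**

(i) *If $z$ is a linear map into $Y$ whose range meets $\operatorname{int}C$, then $\kappa(z^{-1}(C))\le\kappa(C)$.*

(ii) $\kappa(D\times D')\le\kappa(D)+\kappa(D')$.

(iii) *Let $D\subseteq\mathbb R^n$ be proper, and put $B_\mu=\{d\in D:\mu(d)=1\}$. Then*

$$\kappa(D)=1+\sup_{\mu\in\operatorname{int}D^+}\operatorname{as}(B_\mu)\le n.\tag{2.6}$$

(iv) *If a proper cone $D$ has a $\nu$-logarithmically homogeneous self-concordant barrier, then $\kappa(D)\le\nu$.*

(v) *We have $\kappa=m$ for $\mathbb R^m_+$ and for the positive semidefinite $m\times m$ matrices. We have $\kappa=2$ for the Lorentz cone $\{(t,u):\|u\|\le t\}$ over any nonzero Hilbert space.*

*Proof.* (i) A functional that is nonnegative on $z^{-1}(C)$ vanishes on $\ker z$, so it defines a positive functional on the range of $z$. This range contains an interior point of $C$. By Krein's extension theorem, the functional has the form $\lambda\circ z$ with $\lambda\in C^*$. Thus every sum in (2.5) for $z^{-1}(C)$ is also such a sum for $C$.

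(ii) Apply termwise the inequality $(a+a')/(b+b')\le a/b+a'/b'$, valid for $0\le a\le b$ and $0\le a'\le b'$.

(iii) For $\mu\in\operatorname{int}D^+$, let $\tau(\mu)=\min\{\mu(y):y-B_\mu\subseteq D\}$. Write an admissible $y$ as $\tau c$ with $c\in B_\mu$ and $\tau\ge1$. The constraint becomes $\tau c-B_\mu\subseteq(\tau-1)B_\mu$, that is, $c-B_\mu\subseteq(\tau-1)(B_\mu-c)$. Therefore $\tau(\mu)=1+\operatorname{as}(B_\mu)\le n$.

In (2.5) we may restrict to $\mu\in\operatorname{int}D^+$, by perturbing $\mu_1$, and then to $d_k\in B_\mu$. For an optimal $y$,

$$\sum_k\mu_k(d_k)\le\sum_k\mu_k(y)=\tau(\mu).$$

Hence $\kappa(D)\le\sup_\mu\tau(\mu)$. Conversely, Lemma 2.7 and the bipolar theorem give $c\in B_\mu$ with $\kappa(D)c-B_\mu\subseteq D$. Hence $\tau(\mu)\le\kappa(D)$.

(iv) Let $F$ be the barrier and put $\|d\|_y^2=F''(y)[d,d]$. By [14, Chapter 2], every $\mu\in\operatorname{int}D^+$ equals $-F'(y)$ for some $y\in\operatorname{int}D$. For this $y$ we have $\mu(y)=\nu$ and $\|d\|_y\le\mu(d)$ for $d\in D$, and $\|d\|_y\le1$ implies $y-d\in D$. Thus $y-B_\mu\subseteq D$ and $\tau(\mu)\le\nu$.

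(v) Coordinate vectors and coordinate functionals give $\kappa(\mathbb R^m_+)\ge m$. The other lower bounds follow from (i), using diagonal matrices and a plane through the axis of the Lorentz cone. The upper bounds follow from (iv), with the barriers $-\sum\ln y_i$, $-\ln\det y$ and $-\ln(t^2-\|u\|^2)$. In a Hilbert space, each sum in (2.5) involves only a finite-dimensional Lorentz cone. ∎

Finite values of $\kappa$ also occur for infinite-dimensional cones outside Hilbert space.

**Proposition 2.9.** *Let $C_p=\{(t,u)\in\mathbb R\times\ell_p:\|u\|_p\le t\}$, $1/p+1/q=1$ and $r=\max\{p,q\}$. For $1<p<\infty$,*

$$\frac{r}{2+2\ln r}\le\kappa(C_p)\le2+\frac{16r}{\ln r}.\tag{2.7}$$

*Moreover, $\kappa(C_1)=\kappa(C_\infty)=\infty$.*

*Proof.* For $\|u_k\|_p\le1$, $\|v_j\|_q\le1$ and $\pi\in\Delta_N$, consider

$$d_k=(1,u_k),\qquad\mu_j(t,u)=\pi_j(t-\langle v_j,u\rangle).\tag{2.8}$$

Let $\mathbf e_i$ be the unit vectors. If $p\ge2$, take $\pi_j=1/N$, $v_j=\mathbf e_j$ and $u_k=N^{-1/r}\sum_{i\le N,\,i\ne k}\mathbf e_i$. If $p<2$, exchange the roles of $u$ and $v$. Then $1-\langle v_j,u_k\rangle$ equals $1$ for $j=k$, and equals $1-N^{-1/r}\le(\ln N)/r$ otherwise. Thus

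$$\kappa(C_p)\ge\frac{N}{1+(N\ln N)/r}.$$

Taking $N=\lfloor r\rfloor$, or $N\to\infty$ when $r=\infty$, proves the lower bounds.

Now let $1<p<\infty$ and $\beta=8r/\ln r>20$. For real $u,v$, put $G(u,v)=|u|^p/p+|v|^q/q-uv\ge0$. If $G(\bar u,\bar v)=0$, then

$$G(u,v)=G(u,\bar v)+G(\bar u,v)-(u-\bar u)(v-\bar v).\tag{2.9}$$

We claim that in this case

$$G(u,v)\le(1+\beta)\big(G(u,\bar v)+G(\bar u,v)\big).\tag{2.10}$$

By symmetry, assume $p=r\ge2$. If $\bar u=\bar v=0$, the claim follows from Young's inequality. Otherwise, scaling reduces it to $\bar u=\bar v=1$. Put

$$\Phi(h)=G(1+h,1)=\big(|1+h|^p-1-ph\big)/p.$$

Applying (2.9) at $u=1-h/\beta$ gives $-h(v-1)\le\beta\big(\Phi(-h/\beta)+G(1,v)\big)$. It therefore suffices to prove that $\Phi(-h/\beta)\le\Phi(h)$ for all $h$.

For $h\ge0$, this follows from $0\le\Phi''(-t)\le\Phi''(t)$ for $t\ge0$. Let $h=-s<0$ and $\sigma=ps$. Then

$$p\Phi(-s)=|1-s|^p-1+\sigma,\qquad p\Phi(s/\beta)\le\tfrac12(\sigma/\beta)^2\exp(\sigma/\beta).$$

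There are three cases.

- If $s\ge4$, then $1+s/\beta\le s-1$, and the inequality follows from the formula for $\Phi$.
- If $2/p\le s\le4$, then $p\Phi(-s)\ge\sigma/2$. Also $\exp(\sigma/\beta)\le\sqrt p$, so $p\Phi(s/\beta)\le\frac\sigma2\cdot\frac{(\ln p)^2}{16\sqrt p}\le\frac\sigma2$.
- Let $s\le2/p$. The function $\Phi(-s)/s^2=\int_0^1(1-t)\Phi''(-ts)\,dt$ is nonincreasing on $(0,1]$. Comparison with $s=2/p$ gives $p\Phi(-s)\ge\sigma^2/4\ge\frac12(\sigma/\beta)^2\exp(2/\beta)$.

This proves (2.10).

Extend $G$ to sequences by summing over coordinates. Put $\delta(u)=(1-\|u\|_p^p)/p$ and $\delta^*(v)=(1-\|v\|_q^q)/q$, so that

$$1-\langle v,u\rangle=G(u,v)+\delta(u)+\delta^*(v).$$

After scaling, it is enough to bound (2.5) for families of the form (2.8). Let $\bar v=\sum_j\pi_jv_j$, and define $\bar u$ by $G(\bar u,\bar v)=0$. Set

$$a_k=G(u_k,\bar v)+\delta(u_k)\ge0,\qquad b_k=G(\bar u,v_k)+\delta^*(v_k)\ge0.$$

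Then $\mu(d_k)=a_k+\delta^*(\bar v)$ and $\sum_k\pi_kb_k=\delta^*(\bar v)$. By (2.10), $\mu_k(d_k)\le(1+\beta)\pi_k(a_k+b_k)$. Summing over the indices with $\mu(d_k)>0$, we obtain

$$\sum_k\frac{\mu_k(d_k)}{\mu(d_k)}\le(1+\beta)\sum_k\frac{\pi_k(a_k+b_k)}{a_k+\delta^*(\bar v)}\le2(1+\beta).\qquad∎$$

## 3. Minimax Inequalities and Characterizations for the Equivalence of LP Well-Posedness

We first compare the gap functions and then apply the comparison to well-posedness.

**Theorem 3.1.** *Let $T$ be quasimonotone on $X_1$ and l.s.c. at $x\in X_1'$, and let $f(x)>0$. Then $\varphi(x)>0$, and the following statements hold.*

(a) *If $S(x)$ is convex, then*

$$f(x)\le\kappa(D(x))\,\varphi(x),\qquad\kappa(D(x))\le\min\{\kappa(C),\dim X,\dim Y\}.\tag{3.1}$$

(b) *If $\psi(x)<\infty$, then, with no convexity assumption on $S(x)$,*

$$f(x)^2\le\psi(x)\,\varphi(x).\tag{3.2}$$

*Proof.* Some $d\in Q_x$ satisfies $\eta(zd)>0$ for one $z\in T(x)$. By Lemma 2.5, it does so for every $z\in T(x)$. Compactness gives $\varphi(x)>0$.

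(a) Proposition 2.8(i) gives $\kappa(D(x))\le\kappa(C)$. Factoring out $D(x)\cap(-D(x))$ does not change $\kappa$. If $X$ or $Y$ is finite-dimensional, the quotient is a proper cone of dimension at most $\min\{\dim X,\dim Y\}$, and (2.6) applies.

For the first inequality, assume $\kappa(D(x))<\infty$ and fix $0<a<f(x)$. The relatively open sets $\{z\in T(x):\eta(zd)>a\}$, $d\in Q_x$, cover $T(x)$. Choose a finite subcover by nonempty sets, given by $d_1,\dots,d_N$. By Lemma 2.5,

$$Q=\operatorname{conv}\{d_1,\dots,d_N\}\subseteq Q_x\cap D(x).$$

For all $z\in T(x)$ and $\lambda\in C^{*0}$, the functional $\lambda\circ z$ is nonnegative on $D(x)$ and has maximum greater than $a$ on $Q$. The point $\bar d$ of Lemma 2.7 therefore satisfies $\kappa(D(x))\,\eta(z\bar d)\ge a$ for all $z\in T(x)$. Let $a\uparrow f(x)$.

(b) Fix $b>\psi(x)$ and $0<a<f(x)$. Choose $z_0\in T(x)$ with $be-z_0d\in C$ for all $d\in Q_x$. Then choose $d_0\in Q_x$ with $z_0d_0-ae\in C$. It follows that

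$$d_0-(a/b)d\in D(x)\qquad\text{for all }d\in Q_x.$$

By Lemma 2.5, every $z\in T(x)$ satisfies

$$\eta(zd_0)\ge\frac ab\sup_{d\in Q_x}\eta(zd)\ge\frac ab f(x).$$

Hence $\varphi(x)\ge af(x)/b$. Let $a\uparrow f(x)$ and $b\downarrow\psi(x)$. ∎

**Example 3.2.** Let $X_1=X=Y=\mathbb R^N$, $C=\mathbb R^N_+$, $e=(1,\dots,1)$ and $M>1$. For $s\in\Delta_N$, put

$$z_s=\operatorname{diag}\big(M-(M-1)s_i\big),\qquad d_s=M^{-1}\big(1+(M-1)s_i\big)_{i\le N}.$$

Let $T(x)=\{z_s:s\in\Delta_N\}$ and $Q_x=\operatorname{conv}(\{0\}\cup\{d_s:s\in\Delta_N\})$. All $z_s$ have the same preimage of $\operatorname{int}C$, so $T$ is pseudomonotone. By concavity in $s_i$, each coordinate of $z_sd_s$ is at least $1$. Also $\min_s\eta(z_sd)=\min_id_i$ for $d\ge0$. Hence

$$f\ge1,\qquad\varphi=\frac1M\Big(1+\frac{M-1}N\Big),\qquad\psi\le M.\tag{3.3}$$

Letting $M\to\infty$ shows that $\kappa(\mathbb R^N_+)=N$ is the best constant for this ordering cone. The same is true of the other constants in Proposition 2.8(v), since each of those cones has a section through $e$ isomorphic to the corresponding orthant.

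For $N=M^2\to\infty$, we have $\psi\varphi\le1+o(1)$ and $\varphi\to0$. Thus the constant $1$ in (3.2) is optimal. Moreover, no estimate $f\le c\,\psi^{1-\theta}\varphi^\theta$ with $1/2<\theta\le1$ holds uniformly over all cones.

The constant $\kappa(D(x))$ is in fact exact for every cone. Let $\mathbb L=\{(t,w)\in\mathbb R\times\mathbb R^2:|w|\le t\}$. On $Y\times\mathbb R^3$ we use the cone $C\times\mathbb L$ and the interior point $(e,(1,0))$, so that $\eta(y,(t,w))=\min\{\eta(y),\,t-|w|\}$.

Let $\mathcal Z$ be the convex set of operators $y\mapsto(My,Ay)$, where $M>0$, $A\in L(Y,\mathbb R^3)$ and $A(\operatorname{int}C)\subseteq\operatorname{int}\mathbb L$. Every $z\in\mathcal Z$ satisfies

$$z^{-1}(C\times\mathbb L)=C,\qquad z^{-1}(\operatorname{int}(C\times\mathbb L))=\operatorname{int}C.\tag{3.4}$$

**Theorem 3.3.** *Let $Y$ be normed and $0<\gamma<\kappa(C)$. There are polytopes $W\subseteq\mathcal Z$ and $Q\subseteq C$, with $0\in Q$, such that*

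$$\min_{z\in W}\max_{y\in Q}\eta(zy)\ge1,\qquad0<\max_{y\in Q}\min_{z\in W}\eta(zy)\le1/\gamma.\tag{3.5}$$

*Consequently, the problem with $X_1=X=Y$, $T(x)=W$, $S(x)=x-Q$ and ordering cone $C\times\mathbb L$ has a constant, convex-valued, pseudomonotone operator. It satisfies $D(x)=C$ and $f\ge\gamma\varphi>0$.*

*Proof.* Choose $\mu_k\in C^*$ and $y_k\in C$ whose sum in (2.5) exceeds $\gamma$. Deleting indices with $\mu_k(y_k)=0$ does not decrease the sum. After a small perturbation, all $y_k$ lie in $\operatorname{int}C$. Call the resulting sum $\sigma>\gamma$, and scale the $y_k$ so that $\mu(y_k)=1/\sigma$. With $t_k=\mu_k(y_k)$ and $\lambda_k=\mu_k/t_k$, we have

$$t\in\Delta_N,\qquad\lambda_k(y_k)=1,\qquad\sum_jt_j\lambda_j(y_k)=1/\sigma\quad(k\le N).\tag{3.6}$$

Let $Q=\operatorname{conv}\{0,y_1,\dots,y_N\}$. Fix $\lambda_0\in C^{*0}$ and distinct unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^2$. For $s\in\Delta_N$, put $\omega(s)=\sum_js_j\omega_j$ and

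$$z_sy=\Big(My,\ \Big(\sum_js_j\lambda_j(y)+M\lambda_0(y),\ M\lambda_0(y)\,\omega(s)\Big)\Big).$$

For $y\in C$,

$$\eta(z_sy)=\min\Big\{M\eta(y),\ \sum_js_j\lambda_j(y)+M\lambda_0(y)\big(1-|\omega(s)|\big)\Big\}.\tag{3.7}$$

In particular, $z_s\in\mathcal Z$. Taking $s$ to be a vertex and using (3.6), we get

$$\min_s\eta(z_sy)\le\min_j\lambda_j(y)\le1/\sigma\qquad(y\in Q).$$

The left-hand side is positive at $y=y_1$.

Put $\delta=\min_k\eta(y_k)>0$ and $\rho=\gamma/\sigma<1$. By (3.7),

$$\max_k\eta(z_sy_k)\ge\min\big\{M\delta,\ \max_ks_k+M\delta(1-|\omega(s)|)\big\}.$$

We have $|\omega(s)|=1$ only at the vertices of $\Delta_N$. Hence $1-|\omega(s)|$ is bounded away from zero on the compact set where $\max_ks_k\le\rho$. For large $M$, the right-hand side is therefore at least $\rho$ for every $s$. The set $W=\{z_s/\rho:s\in\Delta_N\}$ satisfies (3.5). The remaining assertions follow from (3.4). ∎

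Combined with Theorem 3.1 and Proposition 2.8, this places the best constant for the ordering cone $C\times\mathbb L$ between $\kappa(C)$ and $\kappa(C)+2$.

We say that (GVQVI) and (WGVQVI) are *LP equivalent* if, for each type, one is LP well-posed exactly when the other is.

**Theorem 3.4.** *Let $T$ be quasimonotone and l.s.c. on $X_1$. Suppose that either*

(i) *$S$ is convex-valued, and $\kappa(C)<\infty$ or $\dim X<\infty$; or*

(ii) *$\psi$ is bounded on $X_1'$.*

*Then (GVQVI) and (WGVQVI) have the same solutions and the same approximating sequences of each type. In particular, they are LP equivalent.*

*Proof.* By Theorem 3.1, there is a constant $c$ such that $\varphi\le f\le c\varphi$ on $X_1'$ in case (i), and $\varphi\le f\le c\sqrt\varphi$ in case (ii). Thus $f$ and $\varphi$ have the same zeros and tend to zero along the same sequences. ∎

Condition (i) covers all finite-dimensional ordering cones, all Lorentz cones, and $C_p$ for $1<p<\infty$. Under it, an error bound in terms of $f$ gives the same bound in terms of $c\varphi$. We now prove a converse.

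**Theorem 3.5.** *Let $Y$ be normed. The following statements are equivalent.*

(a) $\kappa(C)<\infty$.

(b) *There are $m\ge2$ and $\epsilon>0$ for which no $y_1,\dots,y_m\in C$ and $\lambda_1,\dots,\lambda_m\in C^*$ satisfy*

$$\lambda_k(y_k)=1,\qquad\lambda_j(y_k)\le\epsilon\quad(j\ne k).\tag{3.8}$$

(c) *For every finite-dimensional proper cone $C'$, the problems (GVQVI) and (WGVQVI) ordered by $C\times C'$ are LP equivalent whenever $T$ is quasimonotone and l.s.c. and $S$ is convex-valued.*

(d) *The problems ordered by $C\times\mathbb L$ are LP equivalent whenever $T$ is pseudomonotone and both $T$ and $S$ are polytope-valued and Hausdorff continuous in norm.*

*Proof.* A system (3.8) gives $\kappa(C)\ge m/(1+m\epsilon)$, so (a) implies (b). If $\kappa(C)=\infty$, then (3.6) holds with arbitrarily large $\sigma$. Draw indices $i_1,\dots,i_m$ independently with distribution $t$. The expectation of $\sum_{j\ne k}\lambda_{i_j}(y_{i_k})$ is $m(m-1)/\sigma$. For large $\sigma$, some outcome satisfies (3.8). Thus (b) implies (a).

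Proposition 2.8 and Theorem 3.4 show that (a) implies (c), and (d) is a special case of (c).

It remains to disprove (d) when $\kappa(C)=\infty$. For $n\ge1$, let $W_n$ and $Q_n$ be given by Theorem 3.3 with $\gamma=n$. Put $a_n(t)=\max\{0,1-|t-n|\}$, and for $t\ge0$ define

$$W(t)=\sum_{n\ge1}a_n(\max\{t,1\})\,W_n\subseteq\mathcal Z,\qquad Q(t)=\sum_{n\ge1}a_n(t)\,Q_n\subseteq C.$$

Let $X=\mathbb R\times Y$ with the sum norm, $X_1=[0,\infty)\times Y$, $g(t,y)=y$ and $K=\{0\}$. Set

$$T(t,y)=\{(\tau,d)\mapsto zd:\ z\in W(t)\},\qquad S(t,y)=\{t\}\times(y-Q(t)).$$

Both maps are polytope-valued and Hausdorff continuous, and $T$ is pseudomonotone by (3.4). Also $X_1'=X_1$ and $d_{X_0}(t,y)=d_K(g(t,y))=\|y\|$.

We have $f(0,y)=0$, and $f(t,y)\ge t$ for $0\le t\le1$. Let $t\ge1$ and $z=\sum_na_n(t)z_n$ with $z_n\in W_n$. Choose $n$ with $a_n(t)\ge1/2$, and choose $d\in Q_n$ with $\eta(z_nd)\ge1$. Then $a_n(t)d\in Q(t)$. Every $z_j$ maps $d$ into the ordering cone, so

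$$\eta\big(z(a_n(t)d)\big)\ge a_n(t)^2\ge1/4.$$

Therefore $f(t,y)\ge\min\{t,1/4\}$. Every approximating sequence for (GVQVI) converges to its unique solution $(0,0)$.

On the other hand, $\varphi(n,0)\le1/n$, and $\{(n,0)\}$ has no convergent subsequence. Thus (GVQVI) is LP well-posed of every type, and (WGVQVI) of none. ∎

**Remark 3.6.** For the positive cone $C$ of $\ell_\infty$, with $e=(1,1,\dots)$, LP equivalence fails without adjoining $\mathbb L$. Take the data of Example 3.2 with $N=M=2n$ and repeat their coordinates periodically. This gives polytopes satisfying (3.5) with $\gamma=n$. The last construction then applies, with $\mathcal Z$ replaced by the multiplications by elements of $\operatorname{int}C$.

For a general cone, however, the factor $\mathbb L$ in (d) cannot be omitted.

**Proposition 3.7.** *Suppose that $C$ is pointed and that every segment in its boundary lies in a ray from the origin. Under the assumptions of Theorem 3.1(a), if $T(x)$ is also convex, then $f(x)\le2\varphi(x)$.*

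*Proof.* On $E$, all $z\in T(x)$ have the kernel $D(x)\cap(-D(x))$. Pass to the quotient. If its dimension is at most $2$, apply (3.1) and (2.6).

Otherwise, fix $z,z'\in T(x)$ and $d_0$ with $zd_0\in\operatorname{int}C$. Let $F$ be any three-dimensional subspace of the quotient containing $d_0$. The proper cone $D(x)\cap F$ has infinitely many boundary rays, and any three of them are linearly independent. For a nonzero boundary vector $d$, Lemma 2.5 and the convexity of $T(x)$ put the segment $[zd,z'd]$ in the boundary of $C$. Hence $z'd=\alpha(d)zd$ with $\alpha(d)>0$.

Take vectors on four distinct boundary rays. The fourth is a combination of the other three with all coefficients nonzero, so the four values of $\alpha$ agree. Thus $z'=\alpha z$ on $F$. Evaluation at $d_0$ shows that $\alpha$ does not depend on $F$. All elements of $T(x)$ are therefore positive multiples of one operator on $E$, and $f(x)=\varphi(x)$. ∎

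The norm cone of the strictly convex space $\big(\bigoplus_{n\ge2}\ell_n\big)_{\ell_2}$ satisfies the hypothesis of Proposition 3.7. Its value of $\kappa$ is infinite by Propositions 2.8(i) and 2.9.

Finally, we consider upper semicontinuous operators. We use Fan's minimax theorem [11] in the following form. Let $A$ be compact and convex and $Q$ convex. If $h:A\times Q\to\mathbb R$ is lower semicontinuous and convex in its first variable and concave in its second, then $\min_A\sup_Qh=\sup_Q\min_Ah$.

**Proposition 3.8.** *Let $T$ be monotone, convex-valued and u.s.c. on line segments, and let $S$ be convex-valued. Then $f=\varphi$ on $X_1'$, and the two problems are LP equivalent.*

*Proof.* Fix $x\in X_1'$ and $d\in Q_x$, and choose $w_t\in T(x-td)$ for $0<t\le1$. Monotonicity gives $zd-w_td\in C$ for all $z\in T(x)$. As $t\downarrow0$, the net $w_t$ has a cluster point $w\in T(x)$, and $zd-wd\in C$ for all $z\in T(x)$. Thus

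$$h(\lambda,d):=\min_{z\in T(x)}\lambda(zd)=\lambda(wd)$$

is affine and weak\* continuous in $\lambda\in C^{*0}$. It is concave in $d$, being a minimum of linear functions. Two applications of Fan's theorem give

$$\varphi(x)=\sup_d\min_\lambda h(\lambda,d)=\min_\lambda\sup_d\min_z\lambda(zd)=\min_\lambda\min_z\sup_d\lambda(zd)\ge f(x).\qquad∎$$

The last example shows that pseudomonotonicity does not suffice in Proposition 3.8. It also shows that upper semicontinuity cannot replace lower semicontinuity in either case of Theorem 3.4.

**Example 3.9.** Let $X=\mathbb R\times\ell_2$, and let $B$ be the closed unit ball of $\ell_2$. Take $S(x)=X_0=X_1=[-1,1]\times B$, $C=\mathbb R^2_+$ and $e=(1,1)$. Define the continuous maps

$$a(u)=(u_n/n)_n,\qquad c(u)=\frac{\|u\|}{\|a(u)\|}\,a(u)\quad(u\ne0),\qquad c(0)=0.$$

For $0\le\theta\le1$, let $z_\theta(u):X\to\mathbb R^2$ have the rows

$$\big(\theta,\ \theta a(u)+(1-\theta)c(u)\big),\qquad\big(\theta-1,\ (1-\theta)a(u)+\theta c(u)\big).$$

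Let $T(s,u)$ consist of the operators $z_\theta(u)$ with $\theta=1$ if $s>0$, $\theta=0$ if $s<0$, and $\theta\in[0,1]$ if $s=0$. Then $T$ is bounded and u.s.c. in the operator norm, and it has compact convex values. In particular, $\psi$ is bounded.

Consider the convex functions

$$F_1(s,u)=\max\{s,0\}+\tfrac12\langle a(u),u\rangle,\qquad F_2(s,u)=\max\{-s,0\}+\tfrac12\langle a(u),u\rangle.$$

We have $c(u)=\rho a(u)$ for some $\rho\ge1$. Hence row $i$ of any element of $T(x)$ is a positive multiple of a subgradient of $F_i$ at $x$. If that row is nonnegative on $y-x$, then by monotonicity of $\partial F_i$ so is row $i$ of every element of $T(y)$. Thus $T$ is pseudomonotone.

If $u=0$, the two rows are never both positive on the same vector, so $f=\varphi=0$. If $u\ne0$, the test point $(s,0)$ gives $\varphi(s,u)\ge\langle a(u),u\rangle>0$. Both problems therefore have the compact solution set $[-1,1]\times\{0\}$.

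Let $u\ne0$ and $z_\theta(u)\in T(s,u)$. If $\theta\ge1/2$, then $s\ge0$, and we may use the test point $x'=(s-\|u\|/2,\ -a(u)/\|a(u)\|)$. The values of the two rows on $x-x'$ are at least

$$\theta\|u\|/2\quad\text{and}\quad\theta\|u\|-(1-\theta)\|u\|/2,$$

and both numbers are at least $\|u\|/4$. For $\theta<1/2$, use $s+\|u\|/2$ and argue symmetrically. Hence $f(s,u)\ge\|u\|/4$. So (GVQVI) has a linear error bound and is LP well-posed of every type.

Now take $x_n=(0,\mathbf e_n)$. The first row of $z_1(\mathbf e_n)$ and the second row of $z_0(\mathbf e_n)$ have average $(0,\mathbf e_n/n)$. Therefore $\varphi(x_n)\le2/n$. Since $\{x_n\}$ has no convergent subsequence, (WGVQVI) is not LP well-posed of any type.
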